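# Depth provably accelerates linear Recursive Feature Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive Feature Machines (RFMs) learn features by alternating regression with an update built from the average gradient outer product (AGOP). Radhakrishnan, Belkin and Drusvyatskiy [1] introduced a deep linear RFM for low-rank matrix recovery and related its fixed points to those of a one-layer machine. We ask what the extra layers do, and show that they determine the speed of learning.

Suppose a low-rank $d_1\times d_2$ matrix is observed through $n=pd_1d_2$ Gaussian measurements. With one layer, the local convergence factor is at least $1-10p$ for every monotone filter. With $L$ layers and explicit filters, we prove recovery to accuracy $\eta$ from the identity initialization in $O(Lp^{-1/L}\log(1/\eta))$ iterations. Logarithmic depth therefore gives an exponential speedup. A local lower bound shows that the exponent $1/L$ is optimal over a broad class of time-independent filters. If one filter may alternate between two values, two layers give a dimension-free rate.

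Depth can also be harmful. For the power filters proposed to imitate deep linear networks, the low-rank fixed point is unstable at every depth $L\ge3$ until $p$ passes a sharp threshold, which is $1/2$ for three layers and $4/5$ for four.

## 1 Introduction

What does a learning algorithm gain from depth? For linear networks, the usual answer is that depth changes which solution is selected. Recursive Feature Machines [2] offer a setting in which this effect can be switched off. They replace backpropagation by an explicit rule: fit a predictor, compute its AGOP, and use a function of the AGOP to reweight the inputs.

The work [1] specialized this rule to the recovery of a low-rank matrix $Y$ from measurements $y_i=\langle A_i,Y\rangle$. The resulting algorithm, lin-RFM, generalizes Iteratively Reweighted Least Squares (IRLS) with one-sided weights. The same work introduced *deep lin-RFM*, whose predictor is $\langle A,WM^{(L)}\cdots M^{(1)}\rangle$. The matrix $W$ is fit by least squares, and each $M^{(\ell)}$ is set to a filter $\phi_\ell$ applied to the AGOP of its own layer.

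Every fixed point of the deep machine is also a fixed point of a one-layer machine with a suitable filter. This raises the question studied here.

> *If depth does not change the solutions of lin-RFM, what does it change?*

The answer is governed by the sampling fraction $p=n/(d_1d_2)$, which is very small in low-rank recovery. Our contributions are as follows.

1. **(One layer is slow.)** For every monotone filter, the local convergence factor of lin-RFM at any fixed point near $Y$ is at least $1-10p$ (Proposition 1).

2. **(Depth $L$ takes an $L$-th root.)** Under a restricted isometry condition, depth $L$ lin-RFM with explicit filters needs $O(Lp^{-1/L})$ iterations per digit of accuracy, starting from the identity (Theorem 1). For $d\times d$ matrices of bounded rank and condition number, with $n\asymp Ld$, depths $1,2,3,\dots$ need $O(d),O(d^{1/2}),O(d^{1/3}),\dots$ iterations per digit. Logarithmic depth needs $O(\log d)$. Two layers with an alternating filter need $O(1)$ (Theorem 2).

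3. **(The exponent is optimal.)** We compute the local convergence factor exactly in the limit of vanishing bias. It is at least $1-(2p)^{1/L}$ for every admissible family of time-independent filters (Theorem 3). Power filters attain this exponent, for matrix completion as well as Gaussian measurements (Corollary 1).

4. **(A sharp threshold for instability.)** For the deep power filters of [1], two layers are half as fast as one. With $L\ge3$ layers, the low-rank fixed point is unstable below the sampling fraction
$$p_L=\frac{(2\cos(\pi/L))^L}{1+(2\cos(\pi/L))^L},\qquad p_3=\tfrac12,\quad p_4=\tfrac45,\quad p_6=\tfrac{27}{28},$$
and stable above it (Corollary 2).

One mechanism explains both acceleration and instability. Lower layers absorb the directions already learned, so the residual makes up a larger share of the AGOP of the upper layers. These layers therefore take larger steps. Their steps reach the predictor only after a delay, and steps that are too large overshoot.

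**Paper outline.** Section 2 recalls the algorithm and treats depth one. Section 3 proves the global recovery guarantees. Section 4 gives the local convergence factor, the lower bound and the stability threshold. Section 5 concludes. Two longer proofs appear in the appendices.

### 1.1 Related work on reweighting and acceleration

**Rates for low-rank IRLS.** Convergence of one-sided IRLS was established without rates in [3, 4]. The closest work is by Kümmerle, Masak and Stöger [5]. For nuclear norm IRLS, they prove a global linear rate that deteriorates with the dimension. They also construct instances on which a one-sided step reduces the relative error by only order $r/\min(d_1,d_2)$, and they obtain a dimension-free *local* rate using two-sided weights. Two-sided weights also give local superlinear convergence for nonconvex objectives [6, 7].

We show that the one-sided bottleneck is present for every monotone filter, and that depth removes it *globally* while the weights stay one-sided. Our global theorems need more measurements than those of [5]. Methods outside this family, such as singular value projection [8], already have dimension-free rates.

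**Dynamics of RFM.** Trajectories of one-layer lin-RFM have been analyzed for multi-output regression [9] and for diagonal models with fresh samples [10]. The Deep RFM studied in [11] is a different algorithm, which builds nonlinear layers one after another. We know of no earlier convergence or stability analysis of deep lin-RFM.

**Depth and momentum.** Arora, Cohen and Hazan [12] showed that depth can act like momentum for gradient descent on linear networks. Arjevani, Shalev-Shwartz and Shamir [13] proved $k$-th root lower bounds for stationary linear methods with $k$ steps of memory, and constructed methods attaining them. Their idea of evaluating the characteristic polynomial at $1$ underlies our lower bound. The threshold $p_L$ is a discrete-time relative of the secant condition for feedback chains [14].

## 2 Deep lin-RFM and the one-layer bottleneck

### 2.1 Problem setup

Let $Y\in\mathbb R^{d_1\times d_2}$ have rank $1\le r<\min(d_1,d_2)$ and singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Put $\kappa=\sigma_1/\sigma_r$ and $p=n/(d_1d_2)$. Let $\mathcal P$ be the orthogonal projection onto the span of $A_1,\dots,A_n$, and let $\mathcal Q=I-\mathcal P$. The matrices that fit the data form the affine space $Y+\ker\mathcal P$. We write $\|\cdot\|$ for the operator norm.

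We say that RIP$(\delta)$ holds, for $\delta\le1$, if
$$(1-\delta)\|X\|_F^2\le p^{-1}\|\mathcal PX\|_F^2\le(1+\delta)\|X\|_F^2\qquad\text{whenever }\operatorname{rank}X\le3r .$$
Independent standard Gaussian matrices $A_i$ span a uniformly random subspace. Concentration for random projections [15] and the standard covering argument [16] then give RIP$(\delta)$ with probability at least $1-2e^{-c\delta^2n}$, provided $n\ge C\delta^{-2}r(d_1+d_2)$.

### 2.2 Deep lin-RFM algorithm

A *filter* is a positive, nondecreasing $C^1$ function on $[0,\infty)$. It acts on positive semidefinite matrices through their eigenvalues.

> **Algorithm 1 (Depth $L$ lin-RFM [1]).** Start from $M_0^{(\ell)}=I$ for all $\ell\in[L]$, and repeat:
>
> *Step 1.* $\;W_t=\arg\min\|W\|_F^2$ subject to $\langle A_i,WM_t^{(L)}\cdots M_t^{(1)}\rangle=y_i$ for all $i\in[n]$.
>
> *Step 2.* $\;M_{t+1}^{(\ell)}=\phi_\ell\big(W_t^{(\ell)\top}W_t^{(\ell)}\big)$ for all $\ell\in[L]$, where $W_t^{(\ell)}=W_tM_t^{(L)}\cdots M_t^{(\ell)}$.

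The estimate of $Y$ is $Z_t=W_t^{(1)}$. At any depth, an iteration solves just one least squares problem. Writing $N_\ell=(M^{(\ell)})^{-1}$, this problem minimizes $\langle Z,Z\Omega\rangle$ over $Y+\ker\mathcal P$, and its optimality condition is
$$\mathcal Q(Z\Omega)=0,\qquad \Omega=N_1\cdots N_LN_L\cdots N_1. \tag{1}$$

Define
$$g_1(s)=s,\qquad g_{\ell+1}(s)=\frac{g_\ell(s)}{\phi_\ell(g_\ell(s))^2},\qquad \omega(s)=\prod_{\ell=1}^L\phi_\ell(g_\ell(s))^{-2}.$$
By induction on $\ell$, a fixed point has $M^{(\ell)}=\phi_\ell(g_\ell(Z^\top Z))$. Thus the fixed points correspond to the $Z\in Y+\ker\mathcal P$ with $\mathcal Q(Z\omega(Z^\top Z))=0$. This is the one-layer fixed point equation for the function $\omega^{-1/2}$.

The *convergence factor* $\rho$ of a fixed point is the spectral radius of the Jacobian of the iteration there. The fixed point attracts if $\rho<1$ and is unstable if $\rho>1$. To compute Jacobians we use the Daleckii–Krein formula [18, Theorem V.3.3]. In an eigenbasis of $G$ with eigenvalues $g_i$, the derivative of $G\mapsto\phi(G)$ multiplies entry $(i,j)$ by the divided difference $\phi[g_i,g_j]$.

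### 2.3 Depth one

**Proposition 1.** *Let $L=1$ and assume RIP$(1)$. For every filter, every fixed point with $\|Z-Y\|_F\le\frac12\|Y\|_F$ has $\rho\ge1-10p$.*

*Proof.* We may assume $p<1/10$. Let $g_1\ge\dots\ge g_{d_2}$ be the eigenvalues of $Z^\top Z$, with orthonormal eigenvectors $v_j$. Write $\omega_-=\omega(g_1)$ and $\omega_+=\omega(g_{d_2})$. Since $\mathcal PY$ fits the data,
$$\omega_-\|Z\|_F^2\le\langle Z,Z\Omega\rangle\le\omega_+\|\mathcal PY\|_F^2\le2p\,\omega_+\|Y\|_F^2 .$$
Hence $\omega_-/\omega_+\le8p$.

Differentiate (1). The Jacobian of $Z_t\mapsto Z_{t+1}$ is self-adjoint on $\ker\mathcal P$ for the inner product $\langle X,X'\Omega\rangle$. Its quadratic form is
$$-\tfrac12\sum_{i,j}\omega[g_i,g_j]\,\big(v_i^\top(Z^\top X+X^\top Z)v_j\big)^2 ,$$
and every term is nonnegative because $\omega$ is nonincreasing.

Let $D=Z(v_1v_{d_2}^\top+v_{d_2}v_1^\top)$. It has rank at most two, and $\|D\|_F^2=g_1+g_{d_2}$. Take $X=\mathcal QD$ and keep only the terms $(1,d_2)$ and $(d_2,1)$. The Rayleigh quotient gives
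$$\rho\ge\frac{\omega_+-\omega_-}{g_1-g_{d_2}}\cdot\frac{\|\mathcal QD\|_F^4}{\omega_+\|\mathcal QD\|_F^2}\ge(1-8p)(1-2p)\ge1-10p.\qquad\square$$

## 3 Global recovery at depth $L$

A *two-level filter of contrast $R\ge1$* is any filter that equals $1$ on $[0,(p\sigma_r/100)^2]$ and equals $R$ on $[(p\sigma_r/2)^2,\infty)$. Choosing one requires $\sigma_r$ only up to a constant factor. Throughout this section,
$$\delta=\frac{\gamma^2}{8\kappa^2\sqrt{rL}},$$
where $\gamma\in(0,1/100)$ is the absolute constant of Lemma 1 below. For Gaussian measurements, RIP$(\delta)$ holds with high probability once $n\ge CL\kappa^4r^2(d_1+d_2)$.

**Theorem 1.** *Assume RIP$(\delta)$ and $40L2^L\le1/p$. Let $\eta\in(0,1]$. Use two-level filters with contrasts*
$$R_1=\dots=R_{L-1}=R:=(40Lp)^{-1/L},\qquad R_L\ge(\delta p\eta)^{-1/2}.$$
*Then for all $t\ge1$,*
$$\|Z_t-Y\|_F\le\sigma_r\max\Big\{\Big(1-\frac1{80LR}\Big)^{t-1},\ \eta\Big\}.$$
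*In particular, $1+\lceil80Lp^{-1/L}\log(1/\eta)\rceil$ iterations give error at most $\eta\sigma_r$.*

For the largest $L$ with $40L2^L\le1/p$ we have $R\le8$, so $O(\log(1/p)\log(1/\eta))$ iterations suffice.

The proof tracks one subspace per layer. Rescale and rotate so that $\sigma_r=1$ and $Y=[Y_0,0]$ with $Y_0\in\mathbb R^{d_1\times r}$. For $v\in\mathbb R^{r\times(d_2-r)}$, let $P_v$ be the orthogonal projection onto the row space of $[I,v]$. The true row space corresponds to $v=0$.

Say that $X$ *selects* $v$ if $\sigma_r(X)\ge p/2$, $\sigma_{r+1}(X)\le p/100$, and the top $r$ right singular vectors of $X$ span the range of $P_v$. A two-level filter of contrast $R$ then maps $X^\top X$ to $I+(R-1)P_v$.

**Lemma 1.** *There is an absolute constant $\gamma\in(0,1/100)$ with the following property. Assume RIP$(\delta)$, let $\eta\in(0,1]$, and put $\theta=\gamma/(\kappa\sqrt L)$ and $\xi=\eta\theta/4$.*

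*(a) The matrix $Z_0$ selects some $v$ with $\|v\|_F\le\theta/4$.*

*(b) Suppose $M^{(\ell)}=I+(R_\ell-1)P_{v_\ell}$ with $R_\ell\ge1$ and $\|v_\ell\|_F\le\theta$. Suppose also that $h_\ell:=pR_1\cdots R_{\ell-1}\le1$ for all $\ell\le L$, and that $R_L\ge(\delta p\eta)^{-1/2}$. Then there are $r\times r$ matrices $B_\ell$ with $\|R_\ell B_\ell^{-1}-I\|\le4\theta^2$ such that, setting*
$$x_L=v_L,\qquad x_\ell=v_\ell+B_\ell^{-1}(x_{\ell+1}-v_\ell)\quad(\ell<L), \tag{2}$$
*each $W^{(\ell)}$ selects*
$$v_\ell^+=x_\ell-h_\ell(x_1+e_\ell),\qquad\text{where }\|e_\ell\|_F\le\tfrac1{20}(\|x_1\|_F+\xi). \tag{3}$$
*Moreover, $\|Z-Y\|_F\le2\kappa(\|x_1\|_F+\xi)$.*

The proof is in Appendix A. Here $x_1$ is the error in the row space of the predictor. Equation (3) says that layer $\ell$ corrects this error with step size $h_\ell$, which is $p$ times the contrasts of all lower layers. Equation (2) says that layer $\ell$ passes only a fraction of about $1/R_\ell$ of the correction downward at once.

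*Proof of Theorem 1.* Put $\tau=1/R\le1/2$ and $h=h_L=\tau/(40L)$, so that $h_\ell=h\tau^{L-\ell}$. Put $\zeta=4\theta^2\le1/(20L)$, and define
$$a_t=\tfrac\theta4\max\{(1-h/2)^{t-1},\eta\},\qquad \beta_L=0,\qquad\beta_\ell=\beta_{\ell+1}+3\cdot2^{\ell+1-L}+\tfrac1L .$$
Note that $\beta_\ell\le7$, that $\xi\le a_t\le\theta/4$, and that $(1-h/2)a_t\le a_{t+1}\le a_t$. Let $u_\ell=x_{\ell+1}-v_\ell$ for $\ell<L$, and $u_L=0$. We prove by induction that at every time $t\ge1$ the layers have the form in Lemma 1(b), with
$$\|v_\ell\|_F\le\theta,\qquad\|v_L\|_F\le a_t,\qquad\|u_\ell\|_F\le\frac{\beta_\ell a_t}{40L}. \tag{4}$$
At time $0$ all $W^{(\ell)}$ equal $Z_0$. Hence at time $1$ all $v_\ell$ coincide, and (4) follows from Lemma 1(a).

Assume (4) at time $t$ and write $a=a_t$. By (2), $x_{\ell+1}-x_\ell=(I-B_\ell^{-1})u_\ell$, and $\|I-B_\ell^{-1}\|\le1-\tau+\tau\zeta\le1$. Therefore
$$\|x_\ell-x_L\|_F\le0.2a,\qquad\|x_\ell\|_F\le1.2a,\qquad\|e_\ell\|_F\le0.11a,\qquad\|x_1+e_\ell\|_F\le2a .$$
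It follows that $\|v_\ell^+\|_F\le4a\le\theta$, so Lemma 1(b) applies at time $t+1$. For the top layer,
$$\|v_L^+\|_F=\|(1-h)x_L-h(x_1-x_L+e_L)\|_F\le(1-h+0.31h)a\le a_{t+1}.$$

We bound $u_\ell^+$ by downward induction on $\ell$. Write $u_\ell^+=(x_{\ell+1}^+-v_{\ell+1}^+)+(v_{\ell+1}^+-v_\ell^+)$. Applying (2) to the first term and (3) to the second gives
$$\|u_\ell^+\|_F\le\tau(1+\zeta)\|u_{\ell+1}^+\|_F+(1-\tau+\tau\zeta)\|u_\ell\|_F+2a(h_\ell+h_{\ell+1}).$$
The last term is at most $3\cdot2^{\ell+1-L}ha$. Thus
$$\frac{40L}{a}\|u_\ell^+\|_F\le\beta_\ell-\tau\Big(\beta_\ell-\beta_{\ell+1}-3\cdot2^{\ell+1-L}-14\zeta\Big)\le\beta_\ell-\frac{0.3\tau}L\le\Big(1-\frac h2\Big)\beta_\ell .$$
This proves (4) at time $t+1$. Finally, Lemma 1(b) gives $\|Z_t-Y\|_F\le4.4\kappa a_t$, and $1.1\kappa\theta\le1$. $\square$

The delay in (2) is what limits the step size. It can be removed by switching the first layer off at every second iteration.

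**Theorem 2.** *Let $L=2$, assume RIP$(\delta)$, and let $\eta\in(0,1]$. Use two-level filters with $R_2\ge(\delta p\eta)^{-1/2}$. Form $M_t^{(1)}$ with contrast $1/p$ when $t$ is odd, and with contrast $1$ when $t$ is even. Then for all $t\ge1$,*
$$\|Z_t-Y\|_F\le\sigma_r\max\{10^{-\lfloor t/2\rfloor},\eta\}.$$

*Proof.* Let $a_t=\frac\theta4\max\{10^{-\lfloor t/2\rfloor},\eta\}$. We claim that at every time $t\ge1$ we may take $v_1=v_2=v$ with $\|v\|_F\le a_t$. Then $x_1=v$, and Lemma 1(b) gives the theorem. The claim holds at $t=1$ by Lemma 1(a).

If $t$ is odd, then $h_2=1$, so $\|v_2^+\|_F=\|e_2\|_F\le a_t/10\le a_{t+1}$. Since $M_{t+1}^{(1)}=I$, we are free to represent it using $v_2^+$.

If $t$ is even, then $W^{(1)}=W^{(2)}$. Both select $(1-p)v-pe_2$, which has norm at most $a_t=a_{t+1}$. $\square$

## 4 Optimal rates and instability at the fixed point

We return to time-independent filters and allow general measurements.

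### 4.1 The convergence factor

Work in singular bases of $Y$. Let $\mathbb T_0$ be the space of matrices supported on the first $r$ columns. Let $\mathbb T_1$ be the space supported on the entries $(i,j)$ with $i\le r<j$, and let $m=r(d_2-r)$ be its dimension. The sum $\mathbb T=\mathbb T_0\oplus\mathbb T_1$ is the tangent space at $Y$ to the rank $r$ matrices.

In this section we assume only that $\mathbb T\cap\ker\mathcal P=\{0\}$. With $\mathcal P_{ab}$ denoting the blocks of $\mathcal P$ on $\mathbb T$, define
$$\mathcal S=\mathcal P_{11}-\mathcal P_{10}\mathcal P_{00}^{-1}\mathcal P_{01},\qquad\bar s=\operatorname{tr}(\mathcal S)/m .$$
Then $0\prec\mathcal S\preceq\mathcal P_{11}\preceq I$. The spectrum of this Schur complement lies between the extreme eigenvalues of $\mathcal P$ compressed to $\mathbb T$. This gives the following estimates.

- Under RIP$(\delta)$, the spectrum lies in $[(1-\delta)p,(1+\delta)p]$.
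- For completion of a $\mu_0$-incoherent matrix from $n\ge C\mu_0r(d_1+d_2)\log(d_1+d_2)$ independently sampled entries, it lies in $[p/2,2p]$ with high probability [17, Theorem 4.1].
- For any completion pattern with at most $k$ entries per row, $\operatorname{tr}\mathcal P_{11}\le kr$, so $\bar s\le k/(d_2-r)$.

We normalize filters so that $\phi_\ell(0)=1$. This loses nothing. Replacing $\phi_\ell(s)$ by $\phi_\ell(s/c_\ell^2)/\phi_\ell(0)$, with $c_\ell=\prod_{k<\ell}\phi_k(0)$, conjugates the iteration by a rescaling of the layers.

**Definition.** Consider normalized filters that depend on a parameter $\epsilon\to0$. Put $J=[\sigma_r^2/2,2\sigma_1^2]$ and $\omega_*=\omega(\sigma_r^2)$. The family is *admissible* if, for every $\ell$:

1. $\omega_*\to0$, and the limits $\tau_{\ell i}=\lim1/\phi_\ell(g_\ell(\sigma_i^2))$ exist for $i\le r$;
2. $s\phi_\ell'(s)/\phi_\ell(s)$ is bounded on $g_\ell(J)$, uniformly in $\epsilon$;
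3. $\omega_*^2\sup\{\phi_\ell'(s):s\le K\omega_*^2\}\to0$ for every fixed $K$.

The quantity $\omega_*$ bounds the bias of the fixed point. The conditions say that the bias vanishes, that the filters grow at most polynomially at the scale of the signal, and that they are flat at the scale of the bias. The filters of Theorem 1 are admissible as $R_L\to\infty$, and so are the power filters considered below.

**Theorem 3.** *For an admissible family and small $\epsilon$, there is a fixed point with $\|Z_\epsilon-Y\|_F=O(\omega_*)$. The convergence factors of any such fixed points tend to*
$$\rho_0=\max\{1/|q|:\ q\in\mathbb C,\ \chi(q)=0\},\qquad\chi(q)=\det\big(\pi(q)+(I-\pi(q))\mathcal S\big),$$
*with $\rho_0=0$ if $\chi$ has no zeros. Here $\pi(q)$ acts on $\mathbb T_1$ by multiplying row $i$ by a polynomial $\pi_i(q)$ of degree at most $L$, with $\pi_i(0)=1$ and $\pi_i(1)=0$. If $\tau_{Li}=0$, then*
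$$\pi_i(q)=\prod_{\ell=1}^L\big(1-(1-\tau_{\ell i})q\big).$$
*In all cases,*
$$\rho_0\ge1-\bar s^{\,1/L}.$$

*Proof.* The existence of the fixed point and the formula for $\rho_0$ are proved in Appendix B. For the lower bound, note that $\chi(0)=1$ and $\deg\chi\le Lm$. We can therefore write $\chi(q)=\prod_{k=1}^{Lm}(1-\lambda_kq)$, with $\rho_0=\max_k|\lambda_k|$. Setting $q=1$ gives
$$\prod_k|1-\lambda_k|=\det\mathcal S\le\bar s^{\,m}.$$
So $|1-\lambda_k|\le\bar s^{\,1/L}$ for some $k$. $\square$

### 4.2 Power filters

Power filters attain the optimal exponent if only the last layer's smoothing is sent to zero.

**Corollary 1.** *Suppose the spectrum of $\mathcal S$ lies in $[p/2,2p]$ and $40L2^L\le1/p$. Let $\phi_\ell(s)=(1+s/\epsilon_\ell)^{\alpha_\ell}$, with $0<\alpha_\ell\le1/2$ for $\ell<L$ and $\alpha_L>1/4$. Fix $\epsilon_1,\dots,\epsilon_{L-1}$ successively so that $\phi_\ell(g_\ell(\sigma_1^2))=R=(40Lp)^{-1/L}$, and let $\epsilon_L\to0$. Then*
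$$\frac{p^{1/L}}{160\kappa L}\le1-\rho_0\le(2p)^{1/L}.$$

*Proof.* We have $\omega_*\asymp\epsilon_L^{2\alpha_L}$, so $\omega_*^2/\epsilon_L\to0$. The family is therefore admissible, with $\tau_{Li}=0$. Theorem 3 gives the right inequality.

Since $\alpha_\ell\le1/2$ for $\ell<L$, the functions $g_1,\dots,g_L$ are increasing. Hence $\tau_{\ell i}\ge1/R$ for $\ell<L$. Comparing $g_L(\sigma_i^2)$ with $g_L(\sigma_1^2)$ also gives $\prod_{\ell<L}\tau_{\ell i}\le\kappa R^{1-L}$.

Put $h=pR^{L-1}=1/(40LR)$ and write $\pi(q)=(1-q)D(q)$. The operator $\mathcal U=\mathcal S(I-\mathcal S)^{-1}$ has spectrum in $[p/2,2.1p]$, because $p\le1/80$. Suppose $\chi(q)=0$ and $|q|\le1+h$. Then some complex unit vector $z$ satisfies
$$(q-1)D(q)z=\mathcal Uz .$$
Each factor of each diagonal entry of $D(q)$ has modulus at least $1/R-h=(1-\frac1{40L})/R$. Thus $\|D(q)^{-1}\|\le\frac{40}{39}R^{L-1}$, and $|q-1|\le2.2h$.

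Each such factor equals $\tau_{\ell i}\big(1-(\tau_{\ell i}^{-1}-1)(q-1)\big)$, which is $\tau_{\ell i}$ up to relative error $0.055/L$. Consequently $z^*D(q)z=\bar\tau(1+w)$, with $0<\bar\tau\le\kappa R^{1-L}$ and $|w|\le0.06$. This yields
$$\operatorname{Re}(q-1)=\operatorname{Re}\frac{z^*\mathcal Uz}{\bar\tau(1+w)}\ge\frac h{3\kappa}.$$
Every zero of $\chi$ therefore has modulus at least $1+h/(3\kappa)$. So $1-\rho_0\ge h/(4\kappa)$, and $R\le p^{-1/L}$ completes the proof. $\square$

The filters in [1] instead share one smoothing parameter across all layers. Every contrast then diverges, and the behavior is very different.

**Corollary 2.** *Let $\phi_\ell(s)=(s+\epsilon)^{\alpha_\ell}$ with all $\alpha_\ell>0$ and $\alpha_1+\dots+\alpha_{L-1}+2\alpha_L>1/2$. Let $s_{\min}$ be the least eigenvalue of $\mathcal S$. As $\epsilon\to0$, the following hold regardless of the exponents.*

- *If $L=1$, then $\rho_0=1-s_{\min}$.*
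- *If $L=2$, then $\rho_0=\sqrt{1-s_{\min}}$.*
- *If $L\ge3$, then $\rho_0>1$ when $s_{\min}<p_L$, and $\rho_0<1$ when $s_{\min}>p_L$.*

*Proof.* The normalized filters are $(1+s/\epsilon_\ell)^{\alpha_\ell}$ with $\epsilon_\ell=\epsilon^{1+2\alpha_1+\dots+2\alpha_{\ell-1}}$. Before normalization, each $g_\ell(\sigma_i^2)$ has a positive finite limit. Hence all $\tau_{\ell i}=0$ and $\omega_*\asymp\epsilon^{2\alpha_1+\dots+2\alpha_L}$. The hypothesis on the exponents gives $\omega_*^2/\epsilon_\ell\to0$, so the family is admissible.

Now $\pi_i(q)=(1-q)^L$, and so
$$\chi(q)=\prod_{s\in\operatorname{spec}\mathcal S}\big((1-s)(1-q)^L+s\big),$$
with multiplicities. An eigenvalue $s=1$ contributes no zeros. An eigenvalue $s<1$ contributes the zeros $q=1-bw$, where $w^L=-1$ and $b=(s/(1-s))^{1/L}$. Their least squared modulus is
$$1-2b\cos(\pi/L)+b^2 .$$
For $L=1$ and $L=2$ this equals $(1-s)^{-2}$ and $(1-s)^{-1}$, respectively. For $L\ge3$, comparing it with $1$ amounts to comparing $b$ with $2\cos(\pi/L)$, that is, $s$ with $p_L$. $\square$

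**Remarks.** The exponents $\alpha_\ell=\frac1{2(L-\ell+2)}$, derived in [1] from the Neural Feature Ansatz, satisfy the hypothesis for every $L\ge2$. For Gaussian measurements with $r(d_1+d_2)=o(n)$, we have $s_{\min}/p\to1$ in probability, so $p_L$ is a sharp threshold for the sampling fraction.

For matrix completion, the fixed point is unstable for small $\epsilon$ at every depth $L\ge3$ whenever each row has fewer than $(d_2-r)/2$ observed entries. This holds even for $r=1$.

## 5 Summary and broader perspectives

**Summary.** Depth leaves the fixed point equation of lin-RFM in its one-layer form, but it changes the number of iterations per digit from order $d_1d_2/n$ to order $(d_1d_2/n)^{1/L}$ for fixed $L$. The gain depends on keeping the contrasts of the lower layers at the right finite scale. If they diverge, three layers already destabilize the solution unless about half of the matrix is measured.

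The results have the following limits.

1. The lower bounds concern local convergence factors. For $L\ge2$ they cover admissible time-independent filters, and Theorem 2 shows that alternating filters can be much faster.
2. The global theorems require RIP and a sample size that is not optimal in $r$ or $\kappa$. For matrix completion our results are local.
3. Corollary 2 does not describe where trajectories go after they leave the unstable fixed point.

**Broader perspectives on learning with AGOP.** The Neural Feature Ansatz describes a relation that trained weights satisfy, and RFM turns this relation into an update rule. Our results show that the step from relation to rule needs its own analysis in deep models. An iteration can reproduce the implicit bias of a deep linear network at its fixed point and still be unstable there. With the contrasts chosen differently, the same layer-wise rule is exponentially faster than its one-layer version. It would be interesting to know whether the amplification in (3) also occurs in nonlinear RFMs.

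## Appendix A. Proof of Lemma 1

All constants in $O(\cdot)$ are absolute, and $\gamma$ is chosen small at the end. Let $\|X\|_{(r)}$ be the Euclidean norm of the top $r$ singular values of $X$. Equivalently, it is the maximum of $\langle X,X'\rangle$ over $X'$ of rank at most $r$ with $\|X'\|_F\le1$. Polarizing RIP$(\delta)$ gives
$$\|p^{-1}\mathcal PX-X\|_{(r)}\le\delta\|X\|_F\qquad\text{if }\operatorname{rank}X\le2r. \tag{5}$$

**Lemma 2.** *Let $X=[S,\,Sx+T]$ with $\|S-Y_0\|\le\nu$ and $\|T\|\le\nu$, where $\nu\le1/4$. Then $\sigma_r(X)\ge1-\nu$ and $\sigma_{r+1}(X)\le\|T\|$. The top $r$ right singular vectors span the row space of $[I,\,x+HT]$, for some $H\in\mathbb R^{r\times d_1}$ with $\|H\|\le2$ and $\|HY_0-I\|\le2\nu$.*

*Proof.* The bounds on singular values hold because $S$ is a submatrix of $X$ and $X-[0,T]$ has rank $r$. Let $\hat P$ project onto the top $r$ left singular vectors. Then $\|(I-\hat P)S\|\le\sigma_{r+1}(X)\le\nu$, so $\sigma_r(\hat PS)\ge1/2$. Put $H=(\hat PS)^\dagger$. Then $H=H\hat P$ and $HS=I$. The matrix $H\hat PX=[I,x+HT]$ has rank $r$, and its rows lie in the top right singular space. Finally, $HY_0-I=H(Y_0-S)$. $\square$

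**Part (a).** We have $Z_0=\mathcal PY$. By (5), Lemma 2 applies to $p^{-1}Z_0$ with $x=0$ and $\nu=\delta\kappa\sqrt r$. It shows that $Z_0$ selects some $v$ with $\|v\|_F\le2\nu\le\theta/4$.

**Part (b), Step 1: triangularizing the layers.** Put $w_\ell=v_\ell^\top(I+v_\ell v_\ell^\top)^{-1}$, so that $\|w_\ell\|\le\theta$. Starting from $x_L=v_L$, define $x_\ell$ by (2) and set
$$B_\ell=R_\ell I+(R_\ell-1)(x_{\ell+1}-v_\ell)w_\ell,\qquad C_\ell=(R_\ell-1)w_\ell,\qquad D_\ell=I-C_\ell(x_\ell-v_\ell).$$
If $\|x_{\ell+1}\|_F\le2\theta$, then $\|R_\ell B_\ell^{-1}-I\|\le4\theta^2$. In that case $x_\ell$ lies within $12\theta^3$ of a convex combination of $v_\ell$ and $x_{\ell+1}$. Since $12L\theta^2\le1$, downward induction gives $\|x_\ell\|_F\le2\theta$ for all $\ell$. It also gives $\|D_\ell-I\|_F\le4\theta^2$. Any product of distinct $D_\ell$, and its inverse, is therefore within $O(L\theta^2)$ of $I$ in Frobenius norm.

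Let $F(x)=\begin{pmatrix}I&x\\0&I\end{pmatrix}$. Direct multiplication gives
$$F(x_{\ell+1})P_{v_\ell}=\begin{pmatrix}I+(x_{\ell+1}-v_\ell)w_\ell\\ w_\ell\end{pmatrix}[I,v_\ell].$$
Together with (2), this yields
$$F(x_{\ell+1})M^{(\ell)}F(x_\ell)^{-1}=\begin{pmatrix}B_\ell&0\\C_\ell&D_\ell\end{pmatrix}\qquad(\ell<L). \tag{6}$$
Write $W^{(\ell)}=[S_\ell,T_\ell]F(x_\ell)=[S_\ell,\,S_\ell x_\ell+T_\ell]$. Since $W^{(\ell)}=W^{(\ell+1)}M^{(\ell)}$, we get
$$S_\ell=S_{\ell+1}B_\ell+T_{\ell+1}C_\ell,\qquad T_\ell=T_{\ell+1}D_\ell. \tag{7}$$

**Step 2: the regression.** Let $K=M^{(L-1)}\cdots M^{(1)}$, $D=D_{L-1}\cdots D_1$ and $v=v_L$. By (1), the matrix $\Gamma=W^{(L)}(M^{(L)})^{-2}K^{-\top}$ satisfies $\mathcal Q\Gamma=0$. We have
$$(M^{(L)})^{-2}=\begin{pmatrix}-v\\I\end{pmatrix}(I+v^\top v)^{-1}[-v^\top,I]+R_L^{-2}P_v .$$
Moreover, (6) and (7) give
$$W^{(L)}\begin{pmatrix}-v\\I\end{pmatrix}=T_L=T_1D^{-1},\qquad K^{-1}\begin{pmatrix}-v\\I\end{pmatrix}=\begin{pmatrix}-x_1\\I\end{pmatrix}D^{-1}.$$
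Hence $\Gamma=[0,T_1]+\Lambda$, where
$$\Lambda=T_1\Xi+R_L^{-2}ZK^{-1}P_vK^{-\top},\qquad\Xi=D^{-1}(I+v^\top v)^{-1}D^{-\top}[-x_1^\top,I]-[0,I].$$
Here $\|\Xi\|_F=O(\theta+L\theta^2)=O(\gamma/\kappa)$. Also $\|K^{-1}\|\le1$ and $R_L^{-2}\le\delta p\eta=\gamma p\xi/(2\kappa\sqrt r)$. Therefore
$$p^{-1}\|\Lambda\|_F\le O(\gamma/\kappa)\,p^{-1}\|T_1\|+\frac{\gamma\xi}{2\kappa\sqrt r}\|Z\|_{(r)}. \tag{8}$$

Let $E=Y-S_1[I,x_1]$, which has rank at most $2r$. Then $Z-Y=[0,T_1]-E$. The conditions $\mathcal P(Z-Y)=0$ and $\mathcal Q\Gamma=0$ give
$$[0,T_1]=\mathcal PE-\mathcal Q\Lambda,\qquad Z-Y=-\mathcal Q(E+\Lambda). \tag{9}$$
Put $\bar x=\|x_1\|_F+\xi$, and let $\mu$ be the $\|\cdot\|_{(r)}$ norm of
$$p^{-1}[0,T_1]-E=[S_1-Y_0,\ p^{-1}T_1+S_1x_1].$$
Reading off the two blocks gives
$$\|S_1-Y_0\|_F\le\mu,\qquad\|p^{-1}T_1+Y_0x_1\|_{(r)}\le2\mu .$$
So both $\|E\|_F$ and $p^{-1}\|T_1\|_{(r)}$ are at most $\kappa\|x_1\|_F+2\mu$, and $\|Z\|_{(r)}\le2\kappa\sqrt r+4\mu$. By (5), (8) and (9),
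$$\mu\le\delta\|E\|_F+p^{-1}\|\Lambda\|_F=O(\gamma)(\bar x+\mu).$$
For small $\gamma$ it follows that $\mu=O(\gamma\bar x)$ and $\|\Lambda\|_F=O(p\gamma\bar x)$. The second identity in (9) now gives $\|Z-Y\|_F\le2\kappa\bar x$.

**Step 3: the AGOP updates.** By (7) and the bound on products of the $D_\ell$,
$$\|p^{-1}T_\ell+Y_0x_1\|_{(r)}=O(\gamma\bar x),\qquad p^{-1}\|T_\ell\|=O(\kappa\theta)=O(\gamma). \tag{10}$$
Let $\Pi_\ell=R_1\cdots R_{\ell-1}\le1/p$. By (7),
$$\Pi_{\ell+1}S_{\ell+1}=\big(\Pi_\ell S_\ell-\Pi_\ell T_{\ell+1}C_\ell\big)R_\ell B_\ell^{-1},$$
and $\|\Pi_\ell T_{\ell+1}C_\ell\|\le\theta\,\Pi_{\ell+1}\|T_{\ell+1}\|=O(\kappa\theta^2)$. As long as $\|\Pi_\ell S_\ell\|\le2\kappa$, each layer therefore changes $\Pi_\ell S_\ell$ by $O(\kappa\theta^2)$. Induction gives
$$\|\Pi_\ell S_\ell-Y_0\|=O(\mu+L\kappa\theta^2)=O(\gamma).$$

Apply Lemma 2 to $\Pi_\ell W^{(\ell)}$ with $\nu=O(\gamma)$. For small $\gamma$ we obtain $\sigma_r(W^{(\ell)})\ge p/2$ and $\sigma_{r+1}(W^{(\ell)})\le\|T_\ell\|\le p/100$. The selected point is
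$$v_\ell^+=x_\ell+h_\ell H(p^{-1}T_\ell)=x_\ell-h_\ell(x_1+e_\ell),\qquad e_\ell=(HY_0-I)x_1-H(p^{-1}T_\ell+Y_0x_1).$$
Since $H$ has $r$ rows, (10) gives $\|e_\ell\|_F=O(\gamma\bar x)$. This is at most $\bar x/20$ for small $\gamma$. $\square$

## Appendix B. Proof of Theorem 3

Here the constants in $O(\cdot)$ may depend on everything except $\epsilon$. We refer to the three conditions in the definition of admissibility.

By condition 2 and induction on $\ell$, the logarithms of $g_\ell$ and $\phi_\ell\circ g_\ell$ are Lipschitz on $J$, uniformly in $\epsilon$. Each of these functions thus varies by a bounded factor on $J$, and $\omega\asymp\omega_*$ there. By condition 3 and $g_\ell(s)\le s$, each $\phi_\ell\circ g_\ell$ tends to $1$ uniformly on $[0,K\omega_*^2]$, for every fixed $K$.

**Existence.** The function $\Psi(Z)=\sum_j\int_0^{\sigma_j(Z)^2}\omega(s)\,ds$ has gradient $2Z\omega(Z^\top Z)$. Its critical points on $Y+\ker\mathcal P$ are therefore fixed points.

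Since $\ker\mathcal P$ meets the tangent space $\mathbb T$ only at $0$, there is $c>0$ such that $\sum_{j>r}\sigma_j(Y+E)^2\ge c\|E\|_F^2$ for all small $E\in\ker\mathcal P$. If $\|E\|_F=K\omega_*$ and $\epsilon$ is small, then
$$\Psi(Y+E)-\Psi(Y)\ge\tfrac c2K^2\omega_*^2-CK\omega_*^2,$$
with $C$ independent of $K$. For large fixed $K$ the right side is positive, so $\Psi$ has a local minimum inside this sphere.

**Linearization.** Let $Z=Z_\epsilon$ have singular values $z_j$, padded with zeros, and work in singular bases of $Z$. It suffices to argue along subsequences on which these bases converge, necessarily to singular bases of $Y$. Put
$$g_{\ell j}=g_\ell(z_j^2),\qquad f_{\ell j}=1/\phi_\ell(g_{\ell j})\le1,\qquad d_\ell^{ij}=\phi_\ell[g_{\ell i},g_{\ell j}].$$
For $i\le r$ we have $f_{\ell i}\to\tau_{\ell i}$. For $j>r$ we have $z_j=O(\omega_*)$ and $f_{\ell j}\to1$.

Use the matrices $N_\ell$ as coordinates. Let $G_\ell=W^{(\ell)\top}W^{(\ell)}$, so that $G_1=Z^\top Z$ and $G_{\ell+1}=N_\ell G_\ell N_\ell$. A complex perturbation $(\dot N_\ell)$ is an eigenvector of the Jacobian with eigenvalue $1/q$ exactly when it is nonzero and
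$$(\dot N_\ell)_{ij}=-q\,f_{\ell i}f_{\ell j}d_\ell^{ij}(\dot G_\ell)_{ij}.$$
Substituting this into the product rule for $G_{\ell+1}$ gives
$$(\dot G_{\ell+1})_{ij}=f_{\ell i}f_{\ell j}(1-qb_\ell^{ij})(\dot G_\ell)_{ij},\qquad b_\ell^{ij}=d_\ell^{ij}(f_{\ell i}g_{\ell i}+f_{\ell j}g_{\ell j}).$$
The product rule for $\Omega$ then gives $\dot\Omega_{ij}=-H_{ij}(q)(\dot G_1)_{ij}$, where
$$H_{ij}(q)=q\sum_{\ell=1}^Lc_\ell^{ij}\prod_{k<\ell}(1-qb_k^{ij}),$$
$$c_\ell^{ij}=d_\ell^{ij}f_{\ell i}f_{\ell j}\Big(\prod_{k<\ell}f_{ki}^2f_{kj}^2\Big)\Big(f_{\ell i}\prod_{k>\ell}f_{ki}^2+f_{\ell j}\prod_{k>\ell}f_{kj}^2\Big).$$
The linearization of (1) becomes $\mathcal Q\mathcal F_\epsilon(q)\dot Z=0$ with $\dot Z\in\ker\mathcal P$, where
$$(\mathcal F_\epsilon(q)\dot Z)_{ij}=\omega(z_j^2)\dot Z_{ij}-z_iH_{ij}(q)(z_i\dot Z_{ij}+z_j\dot Z_{ji}).$$
Terms with a zero singular value as a factor are omitted.

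The recursions above determine $(\dot N_\ell)$ from $\dot Z$, and the linearized regression determines $\dot Z$ from $(\dot N_\ell)$. Hence the nonzero eigenvalues of the Jacobian are exactly the reciprocals of the zeros of
$$\chi_\epsilon(q)=\det\big(\mathcal Q\mathcal F_\epsilon(q)|_{\ker\mathcal P}\big).$$

**The limit.** The coefficients $b_\ell^{ij}$ and $c_\ell^{ij}$ are symmetric in $i$ and $j$, so there are three cases.

*Case $i,j\le r$.* Condition 2 and the mean value theorem give $d_\ell^{ij}=O(1/(f_{\ell i}g_{\ell i}))$. Since $g_{\ell i}=z_i^2\prod_{k<\ell}f_{ki}^2$, the $b_\ell^{ij}$ are bounded and $c_\ell^{ij}=O(\omega_*)$. So $H_{ij}\to0$.

*Case $i,j>r$.* Condition 3 gives $\omega_*^2d_\ell^{ij}\to0$. So $z_{r+1}^2H_{ij}\to0$.

*Case $i\le r<j$.* Here $f_{\ell i}g_{\ell i}\ge z_i^2\omega(z_i^2)\asymp\omega_*$, whereas $g_{\ell j}=O(\omega_*^2)$. Therefore
$$f_{\ell i}g_{\ell i}d_\ell^{ij}=\Big(1-\frac{f_{\ell i}}{f_{\ell j}}\Big)\frac{g_{\ell i}}{g_{\ell i}-g_{\ell j}}\to1-\tau_{\ell i},$$
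and $b_\ell^{ij}$ has the same limit. It follows that $1-z_i^2H_{ij}(q)$ converges to
$$\pi_i(q)=1-q\sum_{\ell=1}^L(1-\tau_{\ell i})\Big(1+\tau_{\ell i}\prod_{k>\ell}\tau_{ki}^2\Big)\prod_{k<\ell}\big(1-(1-\tau_{ki})q\big).$$

Clearly $\pi_i(0)=1$ and $\deg\pi_i\le L$. Since $\omega_*\to0$, we have $\prod_\ell\tau_{\ell i}=0$. At $q=1$, every term arising from $\tau_{\ell i}\prod_{k>\ell}\tau_{ki}^2$ contains this product as a factor, and the remaining terms telescope to the same product. Thus $\pi_i(1)=0$. If $\tau_{Li}=0$, the middle factor in the sum is always $1$, and the expression telescopes to the product stated in the theorem.

Combining the three cases, $\mathcal F_\epsilon(q)$ converges coefficientwise to the operator that acts as $0$ on $\mathbb T_0$, as $\pi(q)$ on $\mathbb T_1$, and as the identity on $\mathbb T^\perp$. The identity $\det(I-AB)=\det(I-BA)$ now gives
$$\lim_{\epsilon\to0}\chi_\epsilon(q)=\det\begin{pmatrix}\mathcal P_{00}&\mathcal P_{01}\\(I-\pi)\mathcal P_{10}&\pi+(I-\pi)\mathcal P_{11}\end{pmatrix}=\det(\mathcal P_{00})\,\chi(q).$$
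The limit is nonzero at $q=0$. By Hurwitz's theorem, the least modulus of a zero of $\chi_\epsilon$ converges to that of $\chi$, and tends to infinity if $\chi$ has no zeros. This is the stated formula for $\rho_0$. $\square$
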